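# How Many Paraboloids Are Needed for Reachability Analysis of Linear Time-Invariant Systems with an Integral Quadratic Constraint and an Energy Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of paraboloids needed to overapproximate the reachable states of a linear time-invariant system whose disturbance obeys an integral quadratic constraint at all times. We assume no known input, a centered initial paraboloid, and an energy margin $\sigma$: at most a fraction $1-\sigma$ of the energy spent is returned. Let $\kappa=1/(\sigma\sqrt\varepsilon)$. In dimension $n$, a relative accuracy $\varepsilon\le1$ is achieved by $(2n\kappa)^{O(\kappa)}$ Riccati paraboloids, whatever the horizon. Conversely, for $\sigma\le1/2$, $\varepsilon\le10^{-5}$ and $n$ at least a fixed power of $\kappa$, we construct stable systems that need $n^{\Omega(\kappa)}$ of them. The lower bound holds for arbitrary quadratic inequalities. In this range, no choice of scalings or of other quadrics improves the exponent by more than a constant factor.

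## 1. Introduction

We study the cost of overapproximating the reachable set of a Linear Time-Invariant (LTI) system under an Integral Quadratic Constraint (IQC) that holds at every instant. Rousse, Garoche and Henrion [1, 2] enclose this set in time-varying paraboloids. Each paraboloid follows a Differential Riccati Equation (DRE) and may be rescaled along the way. The paraboloids obtained from different scalings are then intersected. The exact description in [1], stated under two topological assumptions, uses uncountably many paraboloids. The algorithm in [1] keeps finitely many, chosen by a heuristic. Its authors observe that this number governs the running time, and suggest that better scalings could reduce it. They give no bound on it.

In this paper, we determine how far it can be reduced for centered systems with no known input and an energy margin $\sigma>0$. These are the systems whose unscaled Riccati solution stays positive definite over the horizon. Let $n$ be the state dimension and $\varepsilon$ the relative accuracy. For $\sigma\le1/2$, $\varepsilon\le10^{-5}$ and $n$ at least a fixed power of $1/(\sigma\sqrt\varepsilon)$, the worst-case number of paraboloids is
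$$
n^{\Theta\left(1/(\sigma\sqrt\varepsilon)\right)} .
$$

**Related work.** When the IQC is imposed only at the final time, one Riccati equation describes the reachable set [3]. Finite-horizon IQC bounds are developed in [4, 5], and with time-varying multipliers in [6]. For pointwise bounded inputs, the reachable set is an infinite intersection of ellipsoids [7]. To our knowledge, none of these works bounds the number of quadrics needed for a prescribed accuracy under an IQC imposed at all times.

For small $\varepsilon$, every symmetric convex body is approximated within a factor $1+\varepsilon$ by $(O(\varepsilon^{-1/2}\log(1/\varepsilon)))^n$ halfspaces [8]. This is the best earlier bound that we know to apply to our sets, and it is exponential in $n$. The question of approximating general symmetric bodies by finitely many ellipsoids is raised in [9].

Our proofs borrow several ideas. Counting sparse convex combinations goes back to Maurey [10]. The potential argument of Section 2 is modeled on incremental gradient methods with growing sample sizes [11, 12]. Section 3 uses a fourth-moment bound for Gaussian quadratic forms, as in [13], and the Laguerre approximation of a delay [14].

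**Contributions.** Let $\kappa=1/(\sigma\sqrt\varepsilon)$.

- For every system in the class above and every $\varepsilon\le1$, we construct $(2n\kappa)^{O(\kappa)}$ paraboloids that achieve accuracy $\varepsilon$. They use the discrete scalings of the algorithm in [1]. For fixed $\sigma$ and $\varepsilon$, the bound is polynomial in $n$ and independent of the horizon and of the system matrices.
- In the range of parameters above, we construct stable systems with a norm-bound IQC that need $n^{\Omega(\kappa)}$ quadratic inequalities. The inequalities need not be convex, centered, or obtained from a DRE.

**Outline.** The rest of Section 1 states the problems. Section 2 proves the upper bound and Section 3 the lower bound. Section 4 lists the cases left open.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm and for the total mass of a measure, and $\delta_t$ for the Dirac measure at $t$. If $Q(\cdot)$ is a quadratic form, $Q(\cdot,\cdot)$ is its symmetric bilinear form. A *quadric* is a set $\{\varphi\le0\}$, where $\varphi$ is any polynomial of degree at most two. The norm whose unit ball is $\mathcal K$ is $\|\cdot\|_{\mathcal K}$. The constants $c,C_0,C_1,C_2$ and those hidden in $O,\Omega,\Theta$ are positive and absolute.

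### 1.2. System

On a horizon $[0,T]$, consider the system of [1] with zero known input:
$$
\dot x=Ax+Bw,\qquad
\dot x_q=\begin{bmatrix}x\\w\end{bmatrix}^{\!\top}\! M\begin{bmatrix}x\\w\end{bmatrix},\qquad
x_q(t)\ge0\ \text{ for all }t\in[0,T].
\tag{1}
$$
Here $x\in\mathbb R^n$, and $M$ is symmetric with blocks $M_x$, $M_{xw}$ and $M_w\prec0$. The initial set is the paraboloid $x^\top E_0x+x_q\le1$, with $E_0\succ0$.

A trajectory of $x$ is determined by $\zeta=(x_0,w)$ in the Hilbert space $\mathcal H=\mathbb R^n\times \mathbf L_2([0,T])$. Let $L\zeta=x(T)$, and let
$$
Q_t(\zeta)=x_0^\top E_0x_0-\int_0^t\begin{bmatrix}x\\w\end{bmatrix}^{\!\top}\! M\begin{bmatrix}x\\w\end{bmatrix}ds
$$
be the net energy used up to time $t$. The set of reachable states is
$$
\mathcal X=\{L\zeta \mid Q_t(\zeta)\le1\text{ for all }t\in[0,T]\}.
$$

**Definition 1 (Energy margin).** The system has margin $\sigma\in(0,1]$ if $M=M_+-M_-$, with $M_\pm\succeq0$, and the spent and returned energies
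$$
S_t(\zeta)=x_0^\top E_0x_0+\int_0^t\begin{bmatrix}x\\w\end{bmatrix}^{\!\top}\! M_-\begin{bmatrix}x\\w\end{bmatrix}ds,\qquad
Y_t(\zeta)=\int_0^t\begin{bmatrix}x\\w\end{bmatrix}^{\!\top}\! M_+\begin{bmatrix}x\\w\end{bmatrix}ds
$$
satisfy $Y_t\le(1-\sigma)S_t$ on $\mathcal H$ for all $t\in[0,T]$.

We assume a margin throughout. With $W_t=S_t+Y_t$,
$$
\sigma S_t\le Q_t\le S_t,\qquad W_t\le2S_t\le 2Q_t/\sigma .
\tag{2}
$$
The form $S_T$ is coercive on $\mathcal H$. Indeed, the $w$-block of $M_-$ is positive definite, so the integrand dominates a positive multiple of $|w+F_0x|^2$ for some matrix $F_0$. The map $(x_0,w)\mapsto(x_0,w+F_0x)$ is boundedly invertible.

**Example 1.** Take the norm-bound IQC $\dot x_q=|C_yx+D_yw|^2-|w|^2$. Suppose that $A$ is Hurwitz and that the $H_\infty$ norm of $(A,B,C_y,D_y)$ is below $\sqrt{1-\sigma}$. The bounded real lemma gives a storage function $x^\top Px$ for this gain. If $(1-\sigma)E_0\succeq P$, the system has margin $\sigma$ on every horizon.

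### 1.3. Paraboloids

For a finite positive measure $\nu$ on $[0,T]$, let $Q_\nu=\int Q_t\,d\nu(t)$, and define $S_\nu$ and $W_\nu$ likewise. In each of these forms, the initial term has weight $|\nu|$ and the integrand is weighted by the *tail* $\mu(t)=\nu((t,T])$.

**Definition 2 (Scaling).** A scaling is a finitely supported positive measure $\nu$ on $[0,T]$ with $\nu(\{T\})>0$. Its paraboloid is $P_\nu(t)=\{x^\top E(t)x+g(t)+x_q\le0\}$. The pair $(E,g)$ starts from $(E_0,-1)$, follows
$$
\dot E=-EA-A^\top E-M_x+(EB+M_{xw})M_w^{-1}(EB+M_{xw})^\top,\qquad \dot g=0,
$$
and is multiplied by $\nu([t,T])/\nu((t,T])\ge1$ at each atom $t<T$.

These are the discretely scaled paraboloids of [1, Section 4], with free scaling instants. Let
$$
V_\nu(x)=\min_{L\zeta=x}Q_\nu(\zeta),\qquad \mathcal E_\nu=\{x\mid V_\nu(x)\le|\nu|\}.
$$
The form $Q_\nu$ is coercive and $L$ is onto, so the minimizer $\zeta_\nu(x)$ is unique and linear in $x$. Clearly $\mathcal X\subseteq\mathcal E_\nu$.

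**Property 1.** *The paraboloid $P_\nu$ is defined on $[0,T]$, and $P_\nu(T)=\{V_\nu(x)+\nu(\{T\})x_q\le|\nu|\}$.*

*Proof.* Let $F=-M_w^{-1}(EB+M_{xw})^\top$. Between atoms,
$$
\tfrac{d}{dt}\big(x^\top Ex\big)+\dot x_q=(w-Fx)^\top M_w(w-Fx).
\tag{3}
$$
The product $\mu E$ has no jumps, and $\mu g=-|\nu|$. Hence, as long as $E$ exists, $\mu(t)x^\top E(t)x$ is the minimum of $\int Q_{\min(s,t)}\,d\nu(s)$ over the trajectories with $x(t)=x$. This minimum is nonnegative and at most the value for $w=0$. So $E$ cannot escape. Letting $t\to T$ gives the formula. ∎

An intersection of paraboloids $P_\nu(T)$, restricted to $x_q\ge0$, therefore projects onto the intersection of the ellipsoids $\mathcal E_\nu$.

**Remark 1.** A positive margin exists exactly when the unscaled solution $E$ is defined and positive definite on $[0,T]$. Necessity follows from the last proof. Conversely, (3) gives $Q_t=x(t)^\top E(t)x(t)-\int_0^t(w-Fx)^\top M_w(w-Fx)\,ds$. By Grönwall's inequality, applied backward from $t$, this dominates a fixed positive multiple of $S_t$.

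### 1.4. Problem Statement

A family of sets is an *$\varepsilon$-approximation* of $\mathcal X$ if its intersection contains $\mathcal X$ and is contained in $(1+\varepsilon)\mathcal X$.

**Problem 1.** Find an $\varepsilon$-approximation by ellipsoids $\mathcal E_\nu$ whose size is bounded in terms of $n$, $\sigma$ and $\varepsilon$ only.

Theorem 1 in Section 2 gives one of size polynomial in $n$.

**Problem 2.** Find systems for which every $\varepsilon$-approximation by quadrics is large.

Theorem 2 in Section 3 gives systems that match the exponent of Theorem 1.

## 2. Overapproximation with Polynomially Many Paraboloids

In this section, we first show that each boundary point of $\mathcal X$ is nearly touched by a scaling with few atoms (Section 2.1). These atoms depend on the point and range over a continuum. We therefore build a finite tree of scalings that does not depend on the point (Section 2.2). A potential function shows that one branch does almost as well (Sections 2.3 and 2.4).

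### 2.1. A scaling with few atoms

Let $V(x)=\min_{L\zeta=x}\max_tQ_t(\zeta)$. The minimum is attained because $\max_tQ_t$ is continuous, convex and coercive. Thus $V(x)=\|x\|_{\mathcal X}^2$. Fix $\bar x$ with $V(\bar x)=1$, and a minimizer $\zeta^*$. By (2), $W_T(\zeta^*)\le2/\sigma$.

**Property 2.** *There is a probability measure $\nu^*$, supported on $I=\{t\mid Q_t(\zeta^*)=1\}$, such that $Q_{\nu^*}(\zeta^*,\xi)=0$ for all $\xi\in\ker L$.*

*Proof.* The set $I$ is compact and $t\mapsto Q_t(\zeta^*,\cdot)$ is norm continuous. So the functionals $Q_\nu(\zeta^*,\cdot)$ on $\ker L$, for probability measures $\nu$ on $I$, form a compact convex set. If this set missed $0$, separation would give $\xi\in\ker L$ with $Q_t(\zeta^*,\xi)<0$ on $I$. A small step from $\zeta^*$ along $\xi$ would then decrease $\max_tQ_t$. ∎

For an integer $k\ge1/\sigma$, called the *level*, and $i=1,\dots,k$, let
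$$
\rho=\frac1{(\sigma k)^2},\qquad
\omega_i=\frac{2i-1}{k^2},\qquad
\tau_i=\sup\Big\{t\in[0,T]\ \Big|\ \nu^*([t,T])>\frac{(i-1)^2}{k^2}\Big\}.
$$
Then $k^{-2}\le\rho\le1$, $\omega_1+\dots+\omega_i=i^2/k^2$, and $\tau_1\ge\dots\ge\tau_k$. Each $\tau_i$ lies in the support of $\nu^*$, so $Q_{\tau_i}(\zeta^*)=1$. Define
$$
\hat\nu=\rho\,\delta_T+\sum_{i=1}^k\omega_i\delta_{\tau_i},\qquad \|\xi\|_k^2=\sigma S_{\hat\nu}(\xi).
$$

**Property 3.** *For all $\xi\in\mathcal H$ and $e\in\ker L$:*

- *(a) $\|\xi\|_k^2\le12\|\xi\|_{2k}^2$;*
- *(b) $\omega_iQ_{\tau_i}(\xi)\le\|\xi\|_k^2$, $\ \omega_i^2W_{\tau_i}(\xi)\le8\sigma\rho\|\xi\|_k^2$, and $W_T(\xi)\le2k^2\|\xi\|_k^2$;*
- *(c) $Q_{\hat\nu}(\zeta^*+e)\ge1-50\rho+\frac12Q_{\hat\nu}(e)$.*

*Proof.* The tails of $\hat\nu$ and $\nu^*$ satisfy $\hat\mu=\rho+(\lceil k\sqrt{\mu^*}\rceil/k)^2$ almost everywhere. Hence
$$
0\le\hat\mu-\rho-\mu^*\le\frac2k\sqrt{\hat\mu},\qquad \hat\mu\le3\rho+2\mu^*.
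\tag{4}
$$
At level $2k$ the tail is at least $\rho/4+\mu^*$. The total masses at both levels lie in $[1,2]$. This gives (a).

Since $S_t$ is nondecreasing in $t$, we have $S_{\hat\nu}\ge(\rho+i^2/k^2)S_{\tau_i}$ and $S_{\hat\nu}\ge\rho S_T$. Moreover $\sigma(\rho+i^2/k^2)\ge2i/k^2\ge\omega_i$. With (2), these inequalities give (b).

By Property 2, $Q_{\hat\nu}(\zeta^*,e)=(Q_{\hat\nu}-Q_{\nu^*})(\zeta^*,e)$. The Cauchy–Schwarz inequality, (4) and (2) give
$$
|Q_{\hat\nu}(\zeta^*,e)|\le\rho\sqrt{Q_T(e)}+\frac2k\sqrt{W_T(\zeta^*)W_{\hat\nu}(e)}\le5\sqrt{\rho\,Q_{\hat\nu}(e)}.
$$
Now (c) follows from $Q_{\hat\nu}(\zeta^*)\ge1$ and $10\sqrt{\rho Q}\le50\rho+Q/2$. ∎

### 2.2. A tree of scalings

The minimizers $\zeta_\nu(x)$ form a space of dimension $n$. One small grid therefore resolves the energy of all of them.

**Property 4.** *For every scaling $\nu$ and level $k$, there is a set $\mathcal G(\nu,k)\subset[0,T]$ of at most $16nk^{10}$ instants with the following property. For each $\tau\in[0,T]$, some $t\in\mathcal G(\nu,k)$ satisfies $t\ge\tau$ and*
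$$
(W_t-W_\tau)(\zeta_\nu(x))\le \frac{W_T(\zeta_\nu(x))}{16k^{10}}\qquad\text{for all }x\in\mathbb R^n.
$$

*Proof.* Let $b_1,\dots,b_n$ be a $W_T$-orthonormal basis of the space of minimizers. The function $H(t)=\sum_jW_t(b_j)$ is continuous and nondecreasing, with values in $[0,n]$. For $l=1,\dots,16nk^{10}$, put in the grid the last instant at which $H\le H(0)+l/(16k^{10})$. Each $\tau$ is followed by a grid point $t\ge\tau$ with $H(t)-H(\tau)\le1/(16k^{10})$. This difference is the trace of the nonnegative form $W_t-W_\tau$ on the space, so it bounds the largest eigenvalue. ∎

A *configuration* of level $k$ is a tuple $\pi=(\pi_1,\dots,\pi_k)$ of finitely supported probability measures on $[0,T]$. Its scaling is
$$
\nu(\pi)=\rho\,\delta_T+\sum_i\omega_i\pi_i,\qquad|\nu(\pi)|=1+\rho.
$$
Let $\theta=1/168$. We use two operations.

- A *move* chooses an index $i$ and an instant $t\in\mathcal G(\nu(\pi),k)$, and replaces $\pi_i$ by $(1-\theta)\pi_i+\theta\delta_t$.
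- A *split* produces the configuration $(\pi_1,\pi_1,\pi_2,\pi_2,\dots,\pi_k,\pi_k)$ of level $2k$.

Neither operation depends on $\bar x$.

### 2.3. Decrease of a potential

Call $\pi$ *admissible* if each $\pi_i$ is supported in $[\tau_i,T]$. For an admissible $\pi$, write
$$
\nu=\nu(\pi),\qquad\zeta=\zeta_\nu(\bar x),\qquad e=\zeta-\zeta^*,\qquad\Delta=1+\rho-V_\nu(\bar x).
$$
Admissibility and the optimality of $\zeta$ give
$$
\|\xi\|_k^2\le Q_\nu(\xi)\ \text{ for all }\xi,\qquad Q_\nu(e)=Q_\nu(\zeta^*)-Q_\nu(\zeta)\le\Delta.
\tag{5}
$$
The discrepancy between $\pi_i$ and $\delta_{\tau_i}$ is measured by
$$
p_i(\pi_i)=\sup_{\xi\in\mathcal H}\Big\{2\omega_i(Q_{\pi_i}-Q_{\tau_i})(\zeta^*,\xi)-\|\xi\|_k^2-\omega_iQ_{\pi_i}(\xi)\Big\}.
$$
This is a convex function of $\pi_i$. It is also the least number $p_i\ge0$ such that
$$
\omega_i\big|(Q_{\pi_i}-Q_{\tau_i})(\zeta^*,\xi)\big|\le\sqrt{p_i}\,\big(\|\xi\|_k^2+\omega_iQ_{\pi_i}(\xi)\big)^{1/2}\quad\text{for all }\xi.
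\tag{6}
$$
Let $p=\sum_ip_i$. The *potential* of $\pi$ is $\Phi=\Delta+p/12$.

**Lemma 1.** *From every admissible configuration, some move leads to an admissible configuration whose potential $\Phi'$ satisfies*
$$
\Phi'-106\rho\le\Big(1-\frac1{336k}\Big)(\Phi-106\rho).
$$

*Proof.* For each $i$, let $t_i\ge\tau_i$ be the grid point given by Property 4. The $k$ moves $(i,t_i)$ preserve admissibility, and we average over them. Put
$$
R_i=Q_{t_i}-Q_{\tau_i},\qquad h=k^{-3},\qquad\alpha_i=\omega_iQ_{\tau_i}(e),\qquad\beta_i=\omega_iQ_{\pi_i}(e).
$$
Then $kh\le\rho$, $\alpha:=\sum_i\alpha_i\le Q_{\hat\nu}(e)$, and $\sum_i\beta_i\le\Delta$.

By (5), $\|\zeta\|_k^2$ and $\|\zeta^*\|_k^2$ are at most $2$. The Cauchy–Schwarz inequality and Properties 3(b) and 4 give
$$
|R_i(\zeta,\xi)|^2\le\frac{W_T(\zeta)W_T(\xi)}{16k^{10}}\le\frac{h^2}2\|\xi\|_k^2 .
\tag{7}
$$
In particular, $|R_i(\zeta)|\le h$ and $|R_i(\zeta,\zeta^*)|\le h$.

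*Change in $p_i$.* Since $Q_{t_i}(\zeta^*)\le1=Q_{\tau_i}(\zeta^*)$, we have $R_i(\zeta^*)\le0$. Hence $R_i(e)\le3h$, and $\omega_iQ_{t_i}(e)\le\alpha_i+3h$. Write
$$
R_i(\zeta^*,\xi)=R_i(\zeta,\xi)+Q_{\tau_i}(e,\xi)-Q_{t_i}(e,\xi).
$$
By (7) and Property 3(b),
$$
\omega_i|R_i(\zeta^*,\xi)|\le(h+\sqrt{\alpha_i})\|\xi\|_k+\sqrt{\alpha_i+3h}\,\sqrt{\omega_iQ_{t_i}(\xi)} .
$$
So $p_i(\delta_{t_i})\le3\alpha_i+5h$. By convexity, move $i$ decreases $p_i$ by at least $\theta(p_i-3\alpha_i-5h)$. It leaves the other $p_j$ unchanged.

*Change in $\Delta$.* Let $\nu'$ be the scaling after move $i$, and let $D_i=Q_{t_i}-Q_{\pi_i}$. Since $Q_\nu(\zeta,\cdot)$ vanishes on $\ker L$,
$$
V_{\nu'}(\bar x)-V_\nu(\bar x)=\theta\omega_iD_i(\zeta)+\min_{\xi\in\ker L}\big\{2\theta\omega_iD_i(\zeta,\xi)+Q_{\nu'}(\xi)\big\}.
$$
We have $\|\xi\|_k^2\le Q_{\nu'}(\xi)$ and $\omega_iQ_{\pi_i}(\xi)\le2Q_{\nu'}(\xi)$. The decomposition
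$$
D_i(\zeta,\xi)=R_i(\zeta,\xi)+(Q_{\tau_i}-Q_{\pi_i})(\zeta^*,\xi)+Q_{\tau_i}(e,\xi)-Q_{\pi_i}(e,\xi)
$$
therefore gives
$$
\omega_i|D_i(\zeta,\xi)|\le\big(h+\sqrt{3p_i}+\sqrt{\alpha_i}+\sqrt{2\beta_i}\big)\sqrt{Q_{\nu'}(\xi)} .
$$
So move $i$ decreases $\Delta$ by at least $\theta\omega_iD_i(\zeta)-7\theta^2(h+p_i+\alpha_i+\beta_i)$. By Property 3(c),
$$
\sum_i\omega_iD_i(\zeta)\ge Q_{\hat\nu}(\zeta)-Q_\nu(\zeta)-h\ge\Delta+\frac\alpha2-52\rho .
$$

*Averaging.* Since $7\theta=1/24$, the decreases of $\Phi$ under the $k$ moves add up to at least
$$
\theta\Big[\Delta+\frac\alpha2-52\rho-\frac{\rho+p+\alpha+\Delta}{24}+\frac{p-3\alpha-5\rho}{12}\Big]\ge\frac\theta2(\Phi-106\rho).
$$
One of the moves achieves at least the average. ∎

**Lemma 2.** *The split of an admissible configuration of level $k$ is admissible. Its potential satisfies $\Phi'\le36\Phi+38\rho$, where $\rho$ refers to level $k$.*

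*Proof.* Primes refer to level $2k$. We have $\tau'_{2i-1}=\tau_i\ge\tau'_{2i}$, so admissibility is preserved. We also have $\omega'_{2i-1}+\omega'_{2i}=\omega_i$, so $\nu'=\nu-\frac34\rho\,\delta_T$.

For $\xi\in\ker L$, use $\frac34Q_T(\zeta+\xi)\le3Q_T(\zeta)+Q_T(\xi)$ and $\rho Q_T\le Q_\nu$ to get
$$
Q_{\nu'}(\zeta+\xi)\ge V_\nu(\bar x)-3\rho Q_T(\zeta).
$$
By (5), $\rho Q_T(\zeta)\le2\rho+2\Delta$. Hence $\Delta'\le7\Delta+6\rho$.

For $j\in\{2i-1,2i\}$, inequality (6), Property 3(a) and $\omega_j'\le\omega_i$ give
$$
\omega'_j\big|(Q_{\pi_i}-Q_{\tau_i})(\zeta^*,\xi)\big|\le\sqrt{12p_i}\,\big(\|\xi\|_{2k}^2+\omega'_jQ_{\pi_i}(\xi)\big)^{1/2}.
$$
Thus $p'_{2i-1}\le12p_i$. For $j=2i$, the reference instant also changes. Let $m_i=(W_{\tau_i}-W_{\tau'_{2i}})(\zeta^*)$. By Property 3(a, b),
$$
\big(\omega'_{2i}(Q_{\tau_i}-Q_{\tau'_{2i}})(\zeta^*,\xi)\big)^2\le\omega_i^2m_iW_{\tau_i}(\xi)\le96\sigma\rho\,m_i\|\xi\|_{2k}^2 .
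$$
So $p'_{2i}\le24p_i+192\sigma\rho\,m_i$. The intervals $[\tau'_{2i},\tau_i]$ have disjoint interiors, so $\sum_im_i\le2/\sigma$. Therefore $p'\le36p+384\rho$, and the claim follows. ∎

### 2.4. Upper bound

**Theorem 1 (Solution to Problem 1).** *Let system (1) have $n$ states and margin $\sigma$ on $[0,T]$. Let $0<\varepsilon\le1$ and $\kappa=1/(\sigma\sqrt\varepsilon)$. There are at most $(2n\kappa)^{C_0\kappa}$ scalings, each with at most $C_0\kappa$ atoms, whose ellipsoids $\mathcal E_\nu$ form an $\varepsilon$-approximation of $\mathcal X$.*

*Proof.* Start at level $k_0=\lceil1/\sigma\rceil$, with every $\pi_i$ equal to $\delta_T$. Repeat the following stage: split, then make $4000k$ moves, where $k$ is the new level. Stop after the first stage whose level $\bar k$ is at least $12\kappa$. Then $\bar k\le24\kappa$.

Keep the final scalings of all possible sequences of moves. A sequence has at most $8000\bar k$ moves, each with at most $16n\bar k^{11}$ choices. Each move adds at most one atom. This gives the stated counts.

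Now fix $\bar x$ with $V(\bar x)=1$. We show that some sequence ends every stage in an admissible configuration with $\Phi\le107\rho$.

The initial configuration is admissible, with $\Delta\le2$ and $\rho\ge1/4$. By (6) and Property 3(b), $p_i\le2\omega_i$. So $\Phi\le107\rho$ holds initially. If it holds before a stage, Lemma 2 gives $\Phi\le15560\rho$ after the split, in terms of the new $\rho$. Since $15560\exp(-4000/336)<1$, repeated use of Lemma 1 restores $\Phi\le107\rho$.

At the last level, $\rho\le\varepsilon/144$. The resulting scaling satisfies
$$
\frac{V_\nu(\bar x)}{|\nu|}\ge1-107\rho\ge1-\frac{3\varepsilon}4\ge(1+\varepsilon)^{-2}.
$$
Hence $\mathcal E_\nu$ excludes $\lambda\bar x$ for every $\lambda>1+\varepsilon$. ∎

## 3. Lower Bound for Arbitrary Quadrics

In this section, we define a finite-dimensional model of the constraint (Section 3.1) and a family of boundary points (Section 3.2). We show that one quadric can be nearly tight at only a small fraction of these points (Section 3.3). We then realize the model by an LTI system (Section 3.4) and choose the parameters (Section 3.5). The auxiliary notation of Section 2 is no longer in use.

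### 3.1. Job systems

A *job system* consists of an integer horizon $T$, jobs $j=1,\dots,J$ with integer dates $1\le s_j<t_j\le T$, and an orthogonal projection $\Pi$ on $(\mathbb R^d)^J$. Job $j$ has an amplitude $z_j\in\mathbb R^d$. It spends the energy $|z_j|^2$ at date $s_j$ and returns a fraction $1-\sigma$ of it at date $t_j$. For $t=0,\dots,T$, let
$$
q_t(z)=\sum_{s_j\le t}|z_j|^2-(1-\sigma)\sum_{t_j\le t}|z_j|^2,\qquad
\mathcal K=\{\Pi z\mid \max_tq_t(z)\le1\}.
$$
The form $q_t$ plays the role of $Q_t$, and $\Pi z$ that of the final state.

### 3.2. Test points

Let $\sigma\le1/2$, and fix integers $k\ge1/\sigma$ and $m\ge256$. Put $T=km+1$. For $i=1,\dots,k$, *period* $i$ consists of the dates $(i-1)m+l$ with $1\le l\le m$. There are $J=k(m+2)$ jobs.

| Job | Start | End |
|---|---|---|
| flexible job $i$ | $(i-1)m+1$ | $im+1$ |
| marker $(i,l)$ | $(i-1)m+l$ | $(i-1)m+l+1$ |
| reserve $i$ | $1$ | $im+1$ |

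The markers hide the date at which the constraint is active in each period. The flexible jobs can shift energy between periods. The reserves return what the other jobs dissipate.

Number the flexible jobs $1,\dots,k$, and let $\gamma_i=1+\sigma(k-i)$. The kernel of $\Pi$ consists of the vectors that vanish on markers and reserves and satisfy $\sum_{i\le k}\gamma_iz_i=0$. Set
$$
a=\Big(2+\frac{2\sigma k}{1-\sigma}\Big)^{-1},\qquad b=\frac{2\sigma a}{1-\sigma},\qquad\eta=\frac{a^2}8,\qquad d=\Big\lceil\frac{800J^3}{\eta^2}\Big\rceil .
$$
Then
$$
kb+2a=1,\qquad\frac1{6\sigma k}\le a\le\frac14,\qquad\sum_i\gamma_i\le\frac k{2a}.
\tag{8}
$$

For $\ell\in\{1,\dots,m\}^k$ and $u\in\{\pm d^{-1/2}\}^d$, define the vector $z(\ell,u)$ as follows. The flexible jobs and the markers $(i,\ell_i)$ have amplitude $\sqrt a\,u$. The reserves have amplitude $\sqrt b\,u$. The other markers have amplitude zero. Since $(1-\sigma)b=2\sigma a$, this vector satisfies
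$$
q_{(i-1)m+l}=1-a+a\chi_{i,l},\qquad q_T=1-2a,
\tag{9}
$$
where $\chi_{i,l}$ equals $0$, $1$ or $\sigma$ according as $l<\ell_i$, $l=\ell_i$ or $l>\ell_i$. We call $\Pi z(\ell,u)$ a *test point*.

**Property 5.** *Every test point $y$ satisfies $\|y\|_{\mathcal K}=1$.*

*Proof.* By (9), the norm is at most $1$. Let $\Pi z'=\Pi z(\ell,u)$, and sum $q_t(z')$ over the $k$ dates $(i-1)m+\ell_i$. The markers and reserves contribute as they do for $z(\ell,u)$. The flexible jobs contribute
$$
\sum_i\gamma_i|z_i'|^2\ge\frac{|\sum_i\gamma_iz_i'|^2}{\sum_i\gamma_i}=a\sum_i\gamma_i,
$$
and the right side is their contribution for $z(\ell,u)$. So the sum is at least $k$, and one of its terms is at least $1$. ∎

### 3.3. One quadric excludes few test points

**Lemma 3.** *Let $\varphi$ be a polynomial of degree at most two on the range of $\Pi$, with $\varphi\le0$ on $(1-\eta/2)^{1/2}\mathcal K$. For independent uniform $\ell$ and $u$, the event $\mathcal A=\{\varphi(\Pi z(\ell,u))>0\}$ has probability at most $(16/m)^{k/4}$.*

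*Proof.* Suppose that $\mathbb P(\mathcal A)>(16/m)^{k/4}$. Write $\mathbb P_{\mathcal A}$ and $\mathbb E_{\mathcal A}$ for probability and expectation conditioned on $\mathcal A$. We will find a point of $(1-\eta/2)^{1/2}\mathcal K$ at which $\varphi>0$.

*Step 1: the conditional law is spread out.* Call period $i$ *uncertain* if $\mathbb P_{\mathcal A}(\ell_i=l)\le1/2$ for all $l$. We claim that at least $k/2$ periods are uncertain. Otherwise, more than $k/2$ periods have a value $l_i$ of conditional probability above $1/2$. Let $U$ count those of them in which $\ell_i=l_i$. Then $\mathbb E_{\mathcal A}U\ge k/4$ and $\mathbb E\,m^U\le2^k$. Jensen's inequality gives $m^{k/4}\le2^k/\mathbb P(\mathcal A)$, a contradiction.

In an uncertain period, $\mathbb E_{\mathcal A}\chi_{i,l}\le(1+\sigma)/2\le3/4$. By (9), $\mathbb E_{\mathcal A}\,q_t(z(\ell,u))\le1-a/4$ at every date of such a period.

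For a unit vector $v$, comparison with Gaussian moments gives $\mathbb E\exp(d\langle u,v\rangle^2/4)\le\sqrt2$. Jensen's inequality then gives
$$
\mathbb E_{\mathcal A}\langle u,v\rangle^2\le\frac4d\ln\frac{\sqrt2}{\mathbb P(\mathcal A)}\le\frac{k\ln m}d\le\frac Jd .
\tag{10}
$$

*Step 2: shifting energy to the uncertain periods.* Let $\eta_i=3\eta$ if period $i$ is uncertain, and $\eta_i=-\eta$ otherwise. Define $h_1,\dots,h_k$ by
$$
h_i+G_i=\eta_i,\qquad G_i=\sigma\sum_{j<i}h_j .
$$
Since $G_1=0$ and $G_{i+1}=(1-\sigma)G_i+\sigma\eta_i$, all the $G_i$ lie in $[-\eta,3\eta]$. Hence $|h_i|\le4\eta\le a$. Moreover $\sum_i\gamma_ih_i=\sum_i\eta_i\ge k\eta$.

For $s\ge-1$ we have $\sqrt{1+s}\ge1+s/2-s^2/2$. With (8), this gives
$$
\sum_i\gamma_i\sqrt{1+h_i/a}\ \ge\ \sum_i\gamma_i+\frac{k\eta}{2a}-\frac{8\eta^2}{a^2}\cdot\frac k{2a}\ =\ \sum_i\gamma_i .
$$
So some $\lambda\in(0,1]$ satisfies $\lambda\sum_i\gamma_i\sqrt{a+h_i}=\sqrt a\sum_i\gamma_i$. Let $z'$ be $z(\ell,u)$ with the flexible amplitudes replaced by $\lambda\sqrt{a+h_i}\,u$. Then $\Pi z'=\Pi z(\ell,u)$.

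The replacement adds at most $\eta_i$ to $q_t$ in period $i$, and at most $G_{k+1}\le3\eta$ to $q_T$. Since $4\eta\le a/4$, Step 1 and (9) give
$$
\mathbb E_{\mathcal A}\,q_t(z')\le1-\eta\qquad\text{for all }t.
\tag{11}
$$

*Step 3: Gaussian replacement.* Let $Z$ be Gaussian, with the mean and covariance of $z'$ given $\mathcal A$. Since $\varphi$ has degree at most two,
$$
\mathbb E\,\varphi(\Pi Z)=\mathbb E_{\mathcal A}\,\varphi(\Pi z(\ell,u))>0 .
$$
Let $\Sigma=\mathbb E\,ZZ^\top$. Each block of $z'$ is $u$ times a scalar in $[0,1]$. By (10), each of the $J$ diagonal blocks of $\Sigma$ has operator norm at most $J/d$. Since $\Sigma\succeq0$, its operator norm is at most $J^2/d$.

The squared norm of a Gaussian vector with second moment matrix $\Sigma'$ has variance at most $2\operatorname{tr}(\Sigma'^2)$. The matrix of $q_t$ lies between $0$ and the identity, so
$$
\operatorname{Var}q_t(Z)\le\frac{2J^2}d\,\mathbb E\,q_t(Z)\le\frac{2J^2}d .
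$$
By (11), Chebyshev's inequality and $T\le J$,
$$
\mathbb P\Big(\max_tq_t(Z)>1-\frac\eta2\Big)\le\frac{8J^3}{d\eta^2}\le\frac1{100}.
\tag{12}
$$

Finally, write $X=\varphi(\Pi Z)-\mathbb E\varphi(\Pi Z)$ as $\sum_i\big(\alpha_i(g_i^2-1)+\beta_ig_i\big)$, with independent standard Gaussians $g_i$. Its variance is $\sum_i(2\alpha_i^2+\beta_i^2)$ and its fourth cumulant is $48\sum_i(\alpha_i^4+\alpha_i^2\beta_i^2)$. Hence $\mathbb EX^4\le15(\mathbb EX^2)^2$. By Hölder's inequality,
$$
\sqrt{\mathbb EX^2/15}\le\mathbb E|X|=2\,\mathbb E\max(X,0)\le2\sqrt{\mathbb EX^2\;\mathbb P(X\ge0)} .
$$
So $\mathbb P(X\ge0)\ge1/60$, which also holds if $X=0$ almost surely. With (12), some outcome has both $\varphi(\Pi Z)>0$ and $\Pi Z\in(1-\eta/2)^{1/2}\mathcal K$. This is a contradiction. ∎

**Property 6.** *Every $(\eta/4)$-approximation of $\mathcal K$ by quadrics has at least $(m/16)^{k/4}$ members.*

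*Proof.* Shrink the quadrics by the factor $(1-\eta/2)^{1/2}$. Since $(1+\eta/4)(1-\eta/2)^{1/2}<1$, Property 5 shows that every test point is now excluded by one of them. By Lemma 3, each excludes a random test point with probability at most $(16/m)^{k/4}$. ∎

### 3.4. Realization by an LTI system

The next lemma makes $\mathcal K$ an almost exact linear section of a reachable set. A section is needed because quadrics restrict to quadrics on a subspace.

**Lemma 4.** *For every job system and every $0<\varepsilon\le1$, there is a system (1) with $O(JdT^{3/2}/(\sigma\varepsilon))$ states, $A$ Hurwitz, $E_0=I$, a norm-bound IQC, and margin $\sigma$ on every horizon, with the following property. For some linear map $\Gamma$, its reachable set $\mathcal X$ at time $T$ satisfies*
$$
(1+\varepsilon)^{-1}\|y\|_{\mathcal K}\le\|\Gamma y\|_{\mathcal X}\le(1+\varepsilon)\|y\|_{\mathcal K}\qquad\text{for all }y\in\operatorname{ran}\Pi .
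$$

*Proof.* *Step 1: the network.* For an integer $r\ge1$, consider the scalar filter
$$
\dot x=-2rx+2\sqrt r\,v_{\rm in},\qquad v_{\rm out}=2\sqrt r\,x-v_{\rm in}.
$$
It is lossless: $\frac d{dt}x^2=v_{\rm in}^2-v_{\rm out}^2$. A *unit* is a cascade of $r$ such filters. Its frequency response is $\exp(-2\mathrm i r\arctan(\omega/2r))$. This differs from the delay $\exp(-\mathrm i\omega)$ by at most $|\omega|^3/(12r^2)$.

The disturbance $w=(w_j)_j$ takes values in $(\mathbb R^d)^J$ and passes through three stages.

1. Each coordinate of $w_j$ passes through $t_j-s_j$ units. Call the result $o_j$.
2. Each coordinate of $o_j$ passes through $T-t_j$ more units.
3. In an orthonormal basis adapted to $\Pi$, the coordinates in $\operatorname{ran}\Pi$ pass through one more unit, and those in $\ker\Pi$ are unchanged. Call the result $v$.

The network has at most $rJdT$ states. Its matrix $A$ is triangular with diagonal entries $-2r$. Take $E_0=I$ and
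$$
\dot x_q=(1-\sigma)|o|^2-|w|^2,
$$
with $M_+$ and $M_-$ given by the two terms. The feedthrough from $w$ to $o$ is diagonal with entries $\pm1$, so $M_w=-\sigma I$. The first stage is lossless, so
$$
\int_0^t|o|^2ds\le|x_0|^2+\int_0^t|w|^2ds=S_t .
$$
Thus the margin is $\sigma$ on every horizon. Also $S_T(\zeta)=\|\zeta\|^2$, and the map $\mathcal O:\zeta\mapsto o$ is a contraction from $\mathcal H$ to $\mathbf L_2([0,T])$.

Write $v=C_vx+D_vw$. The identity $\frac d{dt}|x|^2=|w|^2-|v|^2$ gives $A+A^\top=-C_v^\top C_v$, $B=-C_v^\top D_v$ and $D_v^\top D_v=I$. Since $D_v$ is square, $A+A^\top+BB^\top=0$. Hence
$$
LL^*=e^{AT}e^{A^\top T}+\int_0^Te^{At}BB^\top e^{A^\top t}dt=I .
$$
So $I-L^*L$ is the orthogonal projection onto $\ker L$.

*Step 2: pulses.* Fix a smooth function $f$, supported in $(0,1)$, with unit $\mathbf L_2$ norm. Define isometries into $\mathcal H$ and $\mathbf L_2([0,T])$ by
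$$
\iota z=\big(0,(z_jf(\cdot-s_j+1))_j\big),\qquad\iota'z=(z_jf(\cdot-t_j+1))_j .
$$
Choose $r=O(\sqrt T/(\sigma\varepsilon))$ so that
$$
\beta:=\frac{T\|f'''\|}{12r^2}\le\Big(\frac{\sigma\varepsilon}9\Big)^2 .
$$
All the frequency responses are unitary, so the errors of successive units add. By Plancherel's theorem, $\|\mathcal O\iota-\iota'\|\le\beta$. Likewise, the output $v$ produced by $\iota z$ is within $\beta|z|$ in $\mathbf L_2$ of
$$
(I-\Pi)z\,f(\cdot-T+1)+\Pi z\,f(\cdot-T).
$$
The first pulse lies before $T$ and the second after $T$. Since $|L\iota z|^2=|z|^2-\int_0^T|v|^2dt$, we obtain
$$
|L\iota z|\le\sqrt{2\beta}\,|z|\ \text{ on }\ker\Pi,\qquad
\|(I-L^*L)\iota z\|\le\beta|z|\ \text{ on }\operatorname{ran}\Pi .
\tag{13}
$$
Set $\Gamma y=L\iota y$.

*Step 3: the right inequality.* Let $y=\Pi z$ with $\max_tq_t(z)\le1$. Then $|z|^2=q_T(z)/\sigma\le1/\sigma$. If $\mathcal O\iota z$ were equal to $\iota'z$, then $Q_t(\iota z)$ would be a convex combination of $q_{\lfloor t\rfloor}(z)$ and $q_{\lceil t\rceil}(z)$. Hence $Q_t(\iota z)\le1+2\beta/\sigma$ for all real $t\in[0,T]$.

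The trajectory $\zeta=\iota z-L^*L\iota(z-y)$ ends exactly at $\Gamma y$. By (13) and $Q_t\le\|\cdot\|^2$,
$$
\sqrt{Q_t(\zeta)}\le\sqrt{1+2\beta/\sigma}+\sqrt{2\beta/\sigma}\le1+\varepsilon .
$$

*Step 4: the left inequality.* Since $\mathcal O$ is a contraction,
$$
\|\mathcal O^*\iota'z-\iota z\|^2\le2|z|^2-2\langle\iota'z,\mathcal O\iota z\rangle\le2\beta|z|^2 .
$$
Identify quadratic forms with their self-adjoint operators, so that $Q_t=S_t-(1-\sigma)\mathcal O^*\mathbf 1_{[0,t]}\mathcal O$. For integer $t$, the operator $S_t$ keeps the pulses of $\iota z$ with $s_j\le t$, and $\mathbf 1_{[0,t]}$ keeps those of $\iota'z$ with $t_j\le t$. Therefore
$$
\|Q_t\iota-\iota q_t\|\le\beta+\sqrt{2\beta}\le3\sqrt\beta\le\sigma\varepsilon/3 .
\tag{14}
$$
Now let $L\zeta=\Gamma y$ with $\max_tQ_t(\zeta)\le1$, and put $z=\iota^*\zeta$. Then $|z|^2\le\|\zeta\|^2\le1/\sigma$. Using (14) twice,
$$
q_t(z)=\langle\iota q_tz,\zeta\rangle\le Q_t(\iota z,\zeta)+\frac\varepsilon3\le\frac{Q_t(\iota z)+1}2+\frac\varepsilon3\le\frac{q_t(z)+1+\varepsilon}2 .
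$$
So $q_t(z)\le1+\varepsilon$, and $\|\Pi z\|_{\mathcal K}\le1+\varepsilon/2$.

It remains to compare $\Pi z$ with $y$. We have $\Pi z-y=\Pi\iota^*(\zeta-\iota y)$ and $\zeta-\iota y\in\ker L$. The second bound in (13) gives
$$
|\Pi z-y|\le\beta\|\zeta-\iota y\|\le\beta\big(2\|\zeta\|+|\Pi z-y|\big).
$$
Hence $|\Pi z-y|\le4\beta/\sqrt\sigma\le\varepsilon/2$. Since $\|\cdot\|_{\mathcal K}\le|\cdot|$, we conclude that $\|y\|_{\mathcal K}\le1+\varepsilon$. ∎

### 3.5. Lower bound

**Theorem 2 (Solution to Problem 2).** *Let $0<\sigma\le1/2$, $0<\varepsilon\le10^{-5}$, $\kappa=1/(\sigma\sqrt\varepsilon)$ and $n\ge\kappa^{C_2}$. There are a horizon $T$ and a system (1) with $n$ states, $A$ Hurwitz, $E_0=I$, a norm-bound IQC and margin $\sigma$, such that every $\varepsilon$-approximation of $\mathcal X$ by quadrics has at least $n^{c\kappa}$ members.*

*Proof.* The assumptions give $\kappa\ge316/\sigma\ge632$. Let $k=\lfloor\kappa/68\rfloor$, so that $k\ge1/\sigma$ and $k\ge\kappa/136$. For an integer $m\ge\kappa$, take the job system of Section 3.2 and realize it by Lemma 4. By (8),
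$$
\eta\ge\frac1{288\sigma^2k^2}\ge16\varepsilon .
$$

Let the quadrics $\{\varphi_j\le0\}$, $j=1,\dots,N$, form an $\varepsilon$-approximation of $\mathcal X$. By Lemma 4, the intersection of the quadrics $\{y\mid\varphi_j(\Gamma y/(1+\varepsilon))\le0\}$ lies between $\mathcal K$ and $(1+\varepsilon)^3\mathcal K$. Since $(1+\varepsilon)^3\le1+4\varepsilon\le1+\eta/4$, Property 6 gives
$$
N\ge(m/16)^{k/4}\ge m^{k/8}.
\tag{15}
$$

We now count the states. We have $T\le J\le2m^2$, and both $1/\eta$ and $1/(\sigma\varepsilon)$ are at most $\kappa^2\le m^2$. So $d=O(m^{10})$, and the system has $O(m^{17})$ states. This is at most $m^{C_1}$ for some $C_1\ge1$.

Put $C_2=2C_1$ and choose $m=\lfloor n^{1/C_1}\rfloor$, so that $m\ge n^{1/C_2}\ge\kappa$. Reach dimension exactly $n$ by adding states $\dot x=-x$ that do not enter the IQC, keeping $E_0=I$. The margin is preserved. The former reachable set is a section of the new one, so (15) still holds. It gives $N\ge n^{\kappa/(1088\,C_2)}$. ∎

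**Corollary 1.** *In the range of Theorem 2, the worst-case size of a smallest $\varepsilon$-approximation, over systems (1) with $n$ states and margin $\sigma$ and over all horizons, is*
$$
n^{\Theta\left(1/(\sigma\sqrt\varepsilon)\right)}.
$$
*This holds both for the ellipsoids $\mathcal E_\nu$ and for arbitrary quadrics.*

*Proof.* Each $\mathcal E_\nu$ is a quadric, and $2n\kappa\le n^2$. Apply Theorems 1 and 2. ∎

**Example 2.** For large $n$, take $\kappa=n^{1/C_2}$. With $\sigma=1/2$, an accuracy that is inverse polynomial in $n$ requires $\exp(n^{\Omega(1)})$ quadrics. With $\varepsilon=10^{-5}$, a margin that is inverse polynomial in $n$ requires as many. So no bound can be polynomial jointly in $n$ and $1/\varepsilon$, or jointly in $n$ and $1/\sigma$. Both statements concern stable systems with convex reachable sets.

## 4. Conclusion

For centered systems with no known input and a fixed energy margin, polynomially many Riccati paraboloids achieve any fixed accuracy, on every horizon. In the range of Theorem 2, the best possible degree has order $1/(\sigma\sqrt\varepsilon)$. Discrete scalings attain this order. Continuous scaling functions, or quadrics found by semidefinite programming, cannot improve it in the worst case. The lower bound also applies to the full class of [1], which contains our examples.

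The constants have not been optimized, and the tree of Section 2 is too large to enumerate in practice. We have not determined the optimal number when $n$ is below $\kappa^{C_2}$. The upper bound does not cover known inputs, uncentered initial sets, or systems without a margin, whose reachable sets can be nonconvex. The lower bound concerns intersections of quadrics, and leaves open whether descriptions with auxiliary variables can be much smaller.
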